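\documentclass[11pt,reqno]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\numberwithin{equation}{section}

\begin{document}

\title{Pointwise Convergence of the Probability of Ruin to its Diffusion Approximation: Lower Bounds and an Eventually Exact Example}
\author{Claude}
\date{Autonomous unpublished manuscript}
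\maketitle

\begin{abstract}
Cohen and Young proved, for a class of light-tailed claims, that the probability of ruin $\psi_n(x)$ in the scaled Cram\'er-Lundberg model converges to its diffusion approximation $e^{-\gamma x}$ at the uniform rate $n^{-1/2}$. We determine how far this rate can be improved at a fixed initial surplus $x$, among all claim distributions with finite variance.

If $\gamma x<1$, no improvement is possible. If $\gamma x=1$, the best possible rate is $n^{-1}$. By contrast, for every prescribed value of $\gamma x>1$, we construct a claim distribution for which $\psi_n(x)=e^{-\gamma x}$ \emph{exactly}, for all sufficiently large $n$. We also prove two restrictions on such behavior. No finite-variance claim distribution has error $o(n^{-1/2})$ at two different surplus levels. Moreover, error $o(n^{-1/2})$ at a level with $\gamma x>1$ forces the claims to have an asymptotically Pareto tail, whose index lies in $(2,3)$ and is determined by $\gamma x$.
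\end{abstract}

\section{Introduction}

The diffusion approximation is a classical shortcut for computing the probability of ruin. It replaces an insurer's surplus by a Brownian motion with the same drift and variance. The result is $\psi_D(x)=e^{-\gamma x}$, where $\gamma$ depends only on the risk loading $\theta$ and the first two moments of the claim size $Y$. Iglehart \cite{I} justified it through models in which claims are $n$ times as frequent and $\sqrt n$ times as small. The same limit is Kingman's \cite{K} heavy-traffic approximation for the M/G/1 queue.

Under an exponential moment condition on $Y$ and on its conditional excesses, Cohen and Young \cite{CY} proved that the probability of ruin $\psi_n$ in the $n$th model is uniformly within $\mO(n^{-1/2})$ of $\psi_D$. As a uniform rate this is optimal, because the error at $x=0$ always equals $\theta/(\sqrt n+\theta)$. An insurer, however, uses the approximation at its own surplus. In both examples worked out in Section 3 of \cite{CY}, the $n^{-1/2}$ term of the error at $x>0$ carries the factor $\gamma x-1$, so there is one level at which the approximation does better. We ask at which levels this can happen, and how much can be gained.

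The answer has three cases. The claim distribution is only required to have finite variance, and it does not depend on $n$.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\hline
Level $a=\gamma x$ & Smallest possible error as $n\to\infty$ & Attained by\\
\hline
$0<a<1$ & $\frac23\,\theta(1-a)e^{-a}\,n^{-1/2}\,(1+o(1))$ & constant claims\\
$a=1$ & $\frac{1}{9e}\,\theta^2\,n^{-1}\,(1+o(1))$ & constant claims\\
$a>1$ & $0$ for all large $n$ & the claims of Theorem \ref{thm:exact}\\
\hline
\end{tabular}
\end{center}
The last line is our main result. In queueing terms, it says that for each $a>1$ there is a service-time distribution for which the stationary M/G/1 waiting time $W$ satisfies $\pr(W>a\,\E W)=e^{-a}$ at \emph{every} load sufficiently close to $1$. The example cannot be extended to a second level: for each claim distribution, the error is $o(n^{-1/2})$ at no more than one level (Theorem \ref{thm:one}). Nor can its tail be changed: error $o(n^{-1/2})$ at a level $a>1$ implies $\pr(Y>y)\sim Cy^{-2-\alpha}$ (Theorem \ref{thm:tail}), where $\alpha=\alpha(a)$ is the unique root in $(0,1)$ of
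\begin{equation}\label{eq:alpha}
\sum_{j=0}^\infty \frac{e^{-a}a^j}{j!}\,\frac{(j+1-a)^2}{j+1-\alpha}=1 .
\end{equation}

Two lines of earlier work are closest to ours. The first is the exponential approximation of geometric sums, of which $\psi_n$ is a tail probability. Brown's inequality \cite{B} gives the uniform rate $n^{-1/2}$ whenever $\E(Y^3)<\infty$, and Gaunt and Walton \cite{GW} showed that this order is optimal in the Wasserstein distance. Such a lower bound says nothing about a given level. Siegmund \cite{S} and Blanchet and Glynn \cite{BG} developed corrected diffusion expansions. When $Y$ has sufficiently many moments, the limits in Proposition \ref{prop:low} below can be read from expansions of this type; our proof covers every finite-variance $Y$, as a universal lower bound must. For regularly varying tails, Olvera-Cravioto, Blanchet, and Glynn \cite{OBG} found approximations with uniform relative error $o(1)$, a precision that does not identify the error of $\psi_D$ at fixed $x$. Recently, Chatterjee, Maguluri, and Mukherjee \cite{CMM} obtained higher polynomial rates for M/G/1 sojourn times, in Zolotarev metrics, by matching moments with the exponential distribution. To our knowledge, neither eventual exactness nor the restrictions on it have appeared before.

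The second line is Hall's leading-term approach to the central limit theorem \cite{H82}, from which we borrow the idea of isolating the part of the error that is linear in the underlying distribution. Hall \cite{H83} and Hall and Wightwick \cite{HW} asked which finite sets of points determine the uniform rate of convergence, and they found sets on which convergence can be faster. Section \ref{sec:lower} treats the corresponding question for ruin. Theorem \ref{thm:tail} is a Mercerian theorem of the kind proved by Drasin and Shea \cite{DS} and Jordan \cite{J}; we give a direct proof for the kernel at hand. Making the error vanish, rather than only its leading term, requires us to solve a nonlinear Volterra equation for the claim distribution.

Section \ref{sec:model} describes the model and finds the leading term of the error. Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:above} treats levels above $1/\gamma$, first identifying the tail and then constructing the example. Section \ref{sec:sum} summarizes, and the Appendix verifies that the construction yields a probability distribution.

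\section{Scaled model and leading term of the error}\label{sec:model}

\subsection{Scaled Cram\'er-Lundberg model}

Let $Y$ be a positive random variable with survival function $S_Y$ and moments $m_k=\E(Y^k)$. Our standing assumption is $m_2<\infty$. Fix $\lambda,\theta>0$. For real $n>0$, the $n$th model has Poisson claim rate $n\lambda$, independent claims distributed as $Y/\sqrt n$, and premium rate $(\sqrt n+\theta)\lambda m_1$. Its risk loading is $\theta_n=\theta/\sqrt n$. Let $\psi_n(x)$ be the probability that the surplus, started at $x\ge0$, ever becomes negative. Set
\[
\gamma=\frac{2\theta m_1}{m_2},\qquad \eps=\frac{\gamma}{\sqrt n},\qquad d_n(x)=e^{-\gamma x}-\psi_n(x),\qquad \|d_n\|_\infty=\sup_{x\ge0}|d_n(x)| .
\]
The letters $c$ and $C$ denote positive constants that do not depend on $n$. We write $b_n\asymp b_n'$ if $c\le b_n/b_n'\le C$ for all large $n$. A hat denotes the Laplace transform, and $*$ denotes convolution on $[0,\infty)$.

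Let $L$ have the ladder-height density $S_Y/m_1$, and let $Z$ have density $h(z)=2\,\E(Y-z)_+/m_2$ on $[0,\infty)$. Then,
\begin{equation}\label{eq:Z}
S_Z(z)=\frac{\E\big((Y-z)_+^2\big)}{m_2},\qquad \E Z=\frac{m_3}{3m_2},\qquad \E(Z^2)=\frac{m_4}{6m_2},
\end{equation}
where the last two quantities may be infinite. The transform $\phi(s)=\E e^{-sZ}$ satisfies
\begin{equation}\label{eq:phiL}
s\phi(s)=\frac{2m_1}{m_2}\big(1-\E e^{-sL}\big).
\end{equation}
By the Pollaczek-Khinchine formula \cite[Chapter IV]{AA}, we have $\psi_n(x)=\Psi_\eps(\sqrt n\,x)$, where $\Psi_\eps(u)=\pr(M>u)$. Here $M$ is the sum of $k$ independent copies of $L$ with probability $\theta_n(1+\theta_n)^{-k-1}$, for $k\ge0$. Thus $d_n(0)=\theta_n/(1+\theta_n)$, and \eqref{eq:phiL} gives
\begin{equation}\label{eq:PK}
\E e^{-sM}=\frac{\eps}{\eps+s\phi(s)},\qquad \widehat\Psi_\eps(s)=\frac{\phi(s)}{\eps+s\phi(s)} .
\end{equation}

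We measure errors by $\omega(\eps)=\E\min(\eps Z,1)$. This function is nondecreasing and tends to $0$ with $\eps$. Moreover,
\begin{equation}\label{eq:omega}
\omega(r\eps)\le r\,\omega(\eps)\quad\text{for }r\ge1,\qquad \frac{\omega(\eps)}{\eps}\uparrow\E Z\in(0,\infty]\quad\text{as }\eps\downarrow0 .
\end{equation}
In particular, $\omega(\eps)\ge c\,\eps$ for $\eps\le1$.

\subsection{Leading term}

Define $f(t)=te^{-t}$ for $t\ge0$ and $f(t)=0$ for $t<0$. The next proposition gives a quadratic bound on the remainder without assuming a third moment or any regularity of the tail.

\begin{proposition}\label{prop:lead}
Suppose $m_2<\infty$. Then, $\|d_n\|_\infty=\mO(\omega(\eps))$. For fixed $x>0$ and $a=\gamma x$,
\begin{equation}\label{eq:lead}
d_n(x)=\E\big[f(a)-f(a-\eps Z)\big]+R_\eps(a),\qquad R_\eps(a)=\mO\big(\omega(\eps)^2\big).
\end{equation}
If $m_3<\infty$, then $R_\eps(1)/\eps^2\to-(\E Z)^2/(2e)$.
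\end{proposition}

\begin{proof}
Let $\eps\le1$, and put $\chi(s)=1-\phi(\eps s)$ and $Q(s)=1+s\phi(\eps s)=1+s-s\chi(s)$. By \eqref{eq:PK}, the Laplace transform of $a\mapsto d_n(a/\gamma)$ is
\begin{equation}\label{eq:dhat}
\frac{\chi}{(1+s)Q}=\frac{\chi}{(1+s)^2}+\frac{s\chi^2}{(1+s)^2Q} .
\end{equation}
Because $1/Q=\E e^{-s\eps M}$, the left side shows that
\[
d_n(a/\gamma)=\Delta(a)-\int_0^ae^{-(a-t)}\Delta(t)\,dt,\qquad \Delta(a)=\pr\big(\eps M\le a<\eps M+\eps Z\big),
\]
with $M$ and $Z$ independent. The law of $M$ is at most $\theta_n$ times the renewal measure of $L$, and that measure gives mass at most $C(1+z)$ to any interval of length $z$. Hence $0\le\Delta\le\E\min\big(C\eps(1+Z),1\big)\le C\omega(\eps)$, which proves the uniform bound.

The first term on the right of \eqref{eq:dhat} is the transform of the expectation in \eqref{eq:lead}, so the second is $\widehat R_\eps$. We estimate $\widehat R_\eps''$ on the line $\re s=1$, where we write $\sigma=1+\eps|s|$.

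We have $\phi(\xi)=\E\big[Y^2B(\xi Y)\big]/m_2$, with $B(\xi)=2(e^{-\xi}-1+\xi)/\xi^2$. For $\re\xi\ge0$,
\[
|1-B(\xi)|+|\xi B'(\xi)|+|\xi^2B''(\xi)|\le C\min(|\xi|,1),\qquad |\xi B'(\xi)|\le C/|\xi| .
\]
Also,
\[
\omega(t)=\frac1{m_2}\,\E\Big[Y^2\int_0^12(1-v)\min(tvY,1)\,dv\Big]\ge\frac1{3m_2}\,\E\big[Y^2\min(tY,1)\big].
\]
It follows that
\begin{equation}\label{eq:chi}
|s^j\chi^{(j)}(s)|\le C\omega(\eps|s|)\quad(j=0,1,2),\qquad |s\chi'(s)|\le C/\sigma .
\end{equation}
Because $L$ has a density, \eqref{eq:phiL} shows that $\phi$ has no zero in $\re\xi\ge0$. It also shows that $\re\big(\xi\phi(\xi)\big)\ge0$ there, and that $\xi\phi(\xi)\to2m_1/m_2$ as $|\xi|\to\infty$. Therefore,
\[
|Q(s)|\ge|s\phi(\eps s)|\ge c|s|/\sigma .
\]
Together with \eqref{eq:chi}, this gives $|sQ'|\le C|Q|$ and $|s^2Q''|\le C|s|\le C\sigma|Q|$. Hence $|s^j(1/Q)^{(j)}|\le C\sigma^2/|s|$ for $j=0,1,2$. By \eqref{eq:omega},
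\[
\sigma\,\omega(\eps|s|)\le|s|\,\omega(\eps)+\eps|s|\le C|s|\,\omega(\eps).
\]
Leibniz's rule now yields
\begin{equation}\label{eq:Rpp}
\big|\widehat R_\eps''(s)\big|\le C\,\frac{\sigma^2\omega(\eps|s|)^2}{|s|^4}\le C\,\frac{\omega(\eps)^2}{|s|^2}.
\end{equation}
The function $R_\eps$ is bounded and continuous on $(0,\infty)$, so Fourier inversion gives
\[
a^2R_\eps(a)=\frac1{2\pi i}\int_{1-i\infty}^{1+i\infty}e^{sa}\,\widehat R_\eps''(s)\,ds ,
\]
and \eqref{eq:lead} follows.

If $\E Z<\infty$, then $\widehat R_\eps/\eps^2\to(\E Z)^2s^3/(1+s)^3$ locally uniformly in $\re s>0$, and the second derivatives converge as well. The function $s^3/(1+s)^3-1$ is the transform of $(-3+3a-a^2/2)e^{-a}$. Dominated convergence, justified by \eqref{eq:Rpp}, gives the last assertion.
\end{proof}

\section{Lower bounds}\label{sec:lower}

The function $f$ increases on $[0,1]$. Thus, when $\gamma x\le1$, there is no cancellation in the leading term of \eqref{eq:lead}.

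\begin{proposition}\label{prop:low}
Suppose $m_2<\infty$.
\begin{enumerate}
\item[(i)] If $a=\gamma x\in(0,1)$, then $d_n(x)\asymp\|d_n\|_\infty\asymp\omega(\eps)$, and
\begin{equation}\label{eq:low1}
\lim_{n\to\infty}\sqrt n\,d_n(x)=\gamma\,\E Z\,(1-a)e^{-a}\ \ge\ \frac{2\theta}{3}(1-a)e^{-a}.
\end{equation}
\item[(ii)] At $x=1/\gamma$, we have $d_n(1/\gamma)\asymp\E\min(\eps^2Z^2,1)$, and
\begin{equation}\label{eq:low2}
\lim_{n\to\infty}n\,d_n(1/\gamma)=\frac{\gamma^2\Var Z}{2e}\ \ge\ \frac{\theta^2}{9e}.
\end{equation}
\end{enumerate}
The first limit is $+\infty$ if $m_3=\infty$, and the second is $+\infty$ if $m_4=\infty$. In each inequality, equality holds if and only if $Y$ is constant.
\end{proposition}

\begin{proof}
(i) The function $f$ is concave on $[0,1]$ and $f'(a)>0$, so $f(a)-f(a-z)\ge f'(a)\min(z,a)$ for $z\ge0$. Proposition \ref{prop:lead} gives $d_n(x)\asymp\|d_n\|_\infty\asymp\omega(\eps)$. If $\E Z=\infty$, the limit is infinite by \eqref{eq:omega}. Otherwise, dominated convergence gives $d_n(x)/\eps\to f'(a)\,\E Z$. Finally, $\gamma\,\E Z=2\theta m_1m_3/(3m_2^2)$, and $m_1m_3\ge m_2^2$, with equality exactly when $Y$ is constant.

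(ii) Let $\omega_2(\eps)=\E\min(\eps^2Z^2,1)$. The difference $f(1)-f(1-z)$ lies between two positive multiples of $\min(z^2,1)$, and it is asymptotic to $z^2/(2e)$ as $z\to0$. If $\E(Z^2)<\infty$, then dominated convergence and Proposition \ref{prop:lead} give
\[
\frac{d_n(1/\gamma)}{\eps^2}\to\frac{\E(Z^2)-(\E Z)^2}{2e}>0,\qquad \frac{\omega_2(\eps)}{\eps^2}\to\E(Z^2).
\]
If $\E(Z^2)=\infty$, then $\omega_2(\eps)/\eps^2\to\infty$. For every $z_0>0$, the Cauchy-Schwarz inequality gives
\[
\omega(\eps)\le\eps z_0+\sqrt{\omega_2(\eps)\,S_Z(z_0)} .
\]
Letting $\eps\to0$ and then $z_0\to\infty$, we obtain $\omega(\eps)^2=o(\omega_2(\eps))$. The remainder in \eqref{eq:lead} is therefore negligible, $d_n(1/\gamma)\asymp\omega_2(\eps)$, and the limit is infinite. For the inequality, use \eqref{eq:Z}, $m_2m_4\ge m_3^2$, and $m_1m_3\ge m_2^2$:
\[
\Var Z=\frac{m_4}{6m_2}-\frac{m_3^2}{9m_2^2}\ge\frac{m_3^2}{18m_2^2}\ge\frac{m_2^2}{18m_1^2}=\frac{2\theta^2}{9\gamma^2}.
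\]
Equality holds exactly when $Y$ is constant.
\end{proof}

\begin{example}
For exponential claims, $\gamma\,\E Z=\theta$, and for Gamma claims with shape parameter $2$, $\gamma\,\E Z=8\theta/9$. These values agree with Examples 3.1 and 3.2 of \cite{CY}. The corresponding limits in \eqref{eq:low2} are $\theta^2/(2e)$ and $28\theta^2/(81e)$. \qed
\end{example}

Above $1/\gamma$, small and large values of $Z$ contribute to the leading term with opposite signs. They cannot cancel at two levels simultaneously.

\begin{proposition}\label{prop:two}
If $m_2<\infty$ and $0<x_1<x_2$, then $\max\big(|d_n(x_1)|,|d_n(x_2)|\big)\asymp\|d_n\|_\infty$.
\end{proposition}

\begin{proof}
Let $a_i=\gamma x_i$ and $A=2/(a_1^{-1}-a_2^{-1})$, and set
\[
\ell_i(z)=\frac{f(a_i)-f(a_i-z)}{f(a_i)}=1-\Big(1-\frac z{a_i}\Big)_+e^z .
\]
For $0\le z\le a_1$, we have $\ell_1(z)\ge1-e^z\ge-ze^z$ and $A(\ell_1-\ell_2)(z)=2ze^z$. For $z\ge a_1$, we have $\ell_1(z)=1\ge\ell_2(z)$. Thus $(1+A)\ell_1(z)-A\ell_2(z)\ge\min(z,1)$ for all $z\ge0$, and \eqref{eq:lead} gives
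\[
(1+A)\frac{d_n(x_1)}{f(a_1)}-A\,\frac{d_n(x_2)}{f(a_2)}\ge\omega(\eps)-C\omega(\eps)^2 .
\]
The result follows because $\|d_n\|_\infty=\mO(\omega(\eps))$.
\end{proof}

The two propositions together restrict where the rate $n^{-1/2}$ can be beaten.

\begin{thm}\label{thm:one}
Suppose $m_2<\infty$. There is at most one $x\ge0$ for which $d_n(x)=o(n^{-1/2})$, and any such $x$ satisfies $x\ge1/\gamma$. The level $1/\gamma$ has this property if and only if $S_Y(y)=o(y^{-3})$ as $y\to\infty$. The error at $1/\gamma$ is never $o(n^{-1})$.
\end{thm}

\begin{proof}
Recall that $\|d_n\|_\infty\ge d_n(0)\sim\theta/\sqrt n$. All assertions except the tail criterion then follow from Propositions \ref{prop:low} and \ref{prop:two}. For the criterion, note that
\[
d_n(1/\gamma)\asymp\E\min(\eps^2Z^2,1)=2\eps^2\int_0^{1/\eps}zS_Z(z)\,dz\ge S_Z(1/\eps).
\]
Hence $d_n(1/\gamma)=o(\eps)$ if and only if $S_Z(z)=o(1/z)$. This is equivalent to $S_Y(y)=o(y^{-3})$, because $z^2S_Y(2z)\le m_2S_Z(z)\le2\int_z^\infty yS_Y(y)\,dy$.
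\end{proof}

\section{Surplus levels above $1/\gamma$}\label{sec:above}

In this section, $a=\gamma x>1$ is fixed. We use $u=\sqrt n\,x=a/\eps$ as the large parameter, and $D$ denotes the operator $Dg(u)=ug'(u)$.

\subsection{Inverting the leading term}

For $0\le v\le1$, let $K(v)=a(1-a+av)e^{-a(1-v)}$, which equals $af'(a(1-v))$ for $v<1$. Define
\begin{gather*}
\cK g(u)=\int_0^1K(v)g(uv)\,dv,\qquad \cA g(u)=\int_0^1g(uv)\,dv,\\
\cT g(u)=a\,g(u)-\int_0^1vK'(v)g(uv)\,dv .
\end{gather*}
The leading term in \eqref{eq:lead} equals $\int_0^af'(a-z)\pr(\eps Z>z)\,dz=\cK S_Z(u)$. If $g$ is continuous on $(0,\infty)$ and integrable near $0$, then
\begin{equation}\label{eq:KT}
\cK g=\cT\cA g,\qquad (1+D)\cK g=\cT g .
\end{equation}
The first identity is an integration by parts, with $K(1)=a$. The second follows by differentiating $u\,\cK g(u)=\int_0^uK(z/u)g(z)\,dz$.

For $\re\beta<2$, the operator $\cT$ multiplies $u^{-\beta}$ by the analytic function
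\[
\tau(\beta)=a-\int_0^1K'(v)v^{1-\beta}\,dv .
\]
For $\re\beta<1$, this equals $(1-\beta)\int_0^1K(v)v^{-\beta}\,dv$.

\begin{lemma}\label{lem:zero}
Equation \eqref{eq:alpha} has a unique root $\alpha\in(0,1)$. There is $\kappa\in(1,2)$ such that $\alpha$ is the only zero of $\tau$ in $\re\beta\le\kappa$, and this zero is simple. In particular, $\cK$ annihilates $u^{-\alpha}$.
\end{lemma}

\begin{proof}
Let $p_j=e^{-a}a^j/j!$. Then $K(v)=a\sum_jp_j(j+1-a)v^j$ and $\sum_jp_j(j+1-a)=1$. Integrating term by term gives
\[
(\beta-a)\,\tau(\beta)=a(1-\beta)\big(H(\beta)-1\big),\qquad H(\beta)=\sum_{j=0}^\infty p_j\frac{(j+1-a)^2}{j+1-\beta}.
\]
By analytic continuation, this holds for $\re\beta<2$, $\beta\ne1$. Since $\im H(\beta)$ has the sign of $\im\beta$, all zeros of $\tau$ are real. On $(-\infty,1)$ we have $H'>0$, and $H(1-)=\infty$. Also, $H(0)<1$ because $\tau(0)=f(a)>0$. Hence $\tau$ has exactly one zero in $(-\infty,1)$, which is simple and lies in $(0,1)$. Finally, $\tau(1)=K(0)\ne0$, so any $\kappa>1$ close enough to $1$ will do.
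\end{proof}

For example, $\alpha(2)\approx0.57$ and $\alpha(3)\approx0.33$.

\begin{lemma}\label{lem:inv}
The operator $\cT$ is a bijection of the space of locally bounded measurable functions on $(0,\infty)$ that vanish near $0$. Its inverse is
\begin{equation}\label{eq:inv}
\cT^{-1}g(u)=\frac{g(u)}a+\int_1^\infty\rho(r)\,g(u/r)\,\frac{dr}r,
\end{equation}
where $\rho$ is continuous and $\rho(r)=c_0r^{-\alpha}+\mO(r^{-\kappa})$ on $[1,\infty)$ for a real constant $c_0$.
\end{lemma}

\begin{proof}
In the variable $t=\log u$, the operator $\cT$ is $a$ times the identity minus convolution with $q(t)=e^{-2t}K'(e^{-t})$, $t\ge0$. The Neumann series for this Volterra operator gives \eqref{eq:inv} with $\rho(e^t)=\sum_{k\ge1}a^{-k-1}q^{*k}(t)$. This function is continuous and grows at most exponentially. For $\re\beta$ sufficiently negative,
\[
\int_0^\infty e^{\beta t}\rho(e^t)\,dt=\frac1{\tau(\beta)}-\frac1a .
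\]
Two integrations by parts in the definition of $\tau$ show that the right side equals
\[
\frac{K'(1)}{a^2(2-\beta)}+\mO\big(|\beta|^{-2}\big)\qquad\text{as }|\beta|\to\infty\text{ in }\re\beta\le\kappa .
\]
The first term is the transform of a multiple of $e^{-2t}$. For the rest, the inversion integral converges absolutely, and we move its contour to $\re\beta=\kappa$. By Lemma \ref{lem:zero}, we cross only the simple pole at $\alpha$, which contributes $c_0e^{-\alpha t}$. The remaining integral is $\mO(e^{-\kappa t})$.
\end{proof}

\subsection{Necessity of a Pareto tail}

We can now identify the claim distributions for which the error at $x$ is of smaller order than the uniform error.

\begin{thm}\label{thm:tail}
Suppose $m_2<\infty$ and $a=\gamma x>1$, and let $\alpha\in(0,1)$ solve \eqref{eq:alpha}.
\begin{enumerate}
\item[(i)] $d_n(x)=o(\|d_n\|_\infty)$ if and only if $S_Y$ is regularly varying with index $-2-\alpha$.
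\item[(ii)] If $d_n(x)=o(n^{-1/2})$, then $S_Y(y)\sim Cy^{-2-\alpha}$ for some $C>0$, and $\|d_n\|_\infty\asymp n^{-\alpha/2}$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\Omega(u)=\cA S_Z(u)=\omega(1/u)$. By \eqref{eq:omega} and Proposition \ref{prop:low}(i), we have $\|d_n\|_\infty\asymp\Omega(u)$, and $\Omega(u/r)\le r\,\Omega(u)$ for $r\ge1$. By \eqref{eq:lead} and \eqref{eq:KT},
\begin{equation}\label{eq:TO}
\cT\Omega(u)=d_n(x)+\mO\big(\Omega(u)^2\big).
\end{equation}
We pass from $S_Y$ to $\Omega$ by three integrations of monotone functions:
\[
h(z)=\frac2{m_2}\int_z^\infty S_Y,\qquad S_Z(z)=\int_z^\infty h,\qquad u\,\Omega(u)=\int_0^uS_Z .
\]
By Karamata's theorem and the monotone density theorem \cite[Sections 1.5--1.7]{BGT}, $S_Y$ is regularly varying with index $-2-\alpha$ if and only if $\Omega$ is regularly varying with index $-\alpha$. In that case, $u^2S_Y(u)/\Omega(u)$ has a finite positive limit.

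(i) If $\Omega$ is regularly varying with index $-\alpha$, then $\cT\Omega(u)/\Omega(u)\to\tau(\alpha)=0$ by dominated convergence, because $v\,\Omega(uv)\le\Omega(u)$. Thus $d_n(x)=o(\Omega(u))$ by \eqref{eq:TO}.

Conversely, suppose $d_n(x)=o(\Omega(u))$, and let $g=\cT(\Omega\mathbf 1_{[1,\infty)})$. The function $g$ vanishes on $(0,1)$ and is continuous on $[1,\infty)$, where $g=\cT\Omega+\mO(u^{-2})$. Since $\Omega(u)\ge\Omega(1)/u$ there, we have $g=o(\Omega)$. For $u\ge1$, Lemma \ref{lem:inv} gives
\[
\Omega(u)=\frac{g(u)}a+u^{-\alpha}V(u)+\mO\Big(\int_1^u|g(u/r)|\,\frac{dr}{r^{1+\kappa}}\Big),\qquad V(u)=c_0\int_1^ut^{\alpha-1}g(t)\,dt .
\]
After division by $\Omega(u)$, the integral in the error term is at most
\[
\int_1^u\frac{|g(u/r)|}{\Omega(u/r)}\,\frac{dr}{r^{\kappa}},
\]
which tends to $0$ by dominated convergence because $\kappa>1$. Therefore $\Omega(u)\sim u^{-\alpha}V(u)$. In particular, $V$ is eventually positive, and
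\begin{equation}\label{eq:V}
\frac{uV'(u)}{V(u)}=\mO\Big(\frac{|g(u)|}{\Omega(u)}\Big)\to0 .
\end{equation}
Hence $V$ is slowly varying, and $\Omega$ is regularly varying with index $-\alpha$.

(ii) If $d_n(x)=o(1/u)$, the preceding argument applies. By \eqref{eq:TO},
\[
\frac{|g(u)|}{\Omega(u)}=\mO\Big(\frac1{u\,\Omega(u)}+\Omega(u)\Big).
\]
The right side is bounded by a negative power of $u$, since $0<\alpha<1$. By \eqref{eq:V}, $\log V$ converges to a finite limit. Thus $\Omega(u)\sim Cu^{-\alpha}$, which gives both conclusions.
\end{proof}

\begin{remark}
It suffices that the hypotheses on $d_n(x)$ hold along integers $n$. Indeed, for $u'\ge u$ we have $0\le\Omega(u)-\Omega(u')\le(u'/u-1)\Omega(u)$, and hence $|\cT\Omega(u')-\cT\Omega(u)|\le C(u'/u-1)\Omega(u)$. Between consecutive integers $n$, the factor $u'/u-1$ is $\mO(u^{-2})$. \qed
\end{remark}

\subsection{Claims for which the approximation is exact}

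We look for a claim distribution that is close to exponential and has the tail required by Theorem \ref{thm:tail}. It is convenient to prescribe $1/\phi$ instead of $\phi$, because $1/\widehat\Psi_\eps=s+\eps/\phi$ is affine in $1/\phi$. Let $\Lambda_0(z)=(1+z)^{-\alpha}$, and consider the functions $\Lambda\in C^3[0,\infty)$ that satisfy
\begin{equation}\label{eq:class}
\Lambda(0)=1,\qquad \big|\Lambda^{(j)}-\Lambda_0^{(j)}\big|\le\tfrac12\big|\Lambda_0^{(j)}\big|\quad(j=0,1,2,3).
\end{equation}
The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:claims}
There is $w_0\in(0,1)$, depending only on $\alpha$, with the following property. For every $w\in(0,w_0]$ and every $\Lambda$ satisfying \eqref{eq:class}, there is a claim distribution with a continuous density and with $m_2=2m_1<\infty$ such that
\begin{equation}\label{eq:param}
\frac1{\phi(s)}=1+s+ws\widehat\Lambda(s).
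\end{equation}
\end{lemma}

Fix such a $w$. For the claims determined by $\Lambda$, write $G[\Lambda](u)=\Psi_{a/u}(u)$, so that $\psi_n(a/\gamma)=G[\Lambda](a/\eps)$. Our goal is to solve $G[\Lambda](u)=e^{-a}$ for all large $u$.

We first expand $G$ in powers of $\Lambda$. Let $b=\eps/(1+\eps)$. By \eqref{eq:PK} and \eqref{eq:param}, for large real $s$,
\[
\widehat\Psi_\eps(s)=\frac1{1+\eps}\sum_{k=0}^\infty(-bw)^k\frac{s^k}{(s+b)^{k+1}}\,\widehat\Lambda(s)^k .
\]
The fraction $s^k/(s+b)^{k+1}$ is the transform of $e_k(bz)$, where
\[
e_k(t)=e^{-t}\sum_{i=0}^k\binom ki\frac{(-t)^i}{i!},\qquad \big|e_k^{(j)}(t)\big|\le2^{k+j}\quad(t\ge0).
\]
This bound and the boundedness of $\Lambda$ justify inversion term by term. For $(\eta,v)\in[0,1]^2$, set
\[
a_\eta=\frac a{1+a\eta},\qquad P_k(\eta,v)=\frac{a_\eta}a\,(-a_\eta)^k\,e_k\big(a_\eta(1-v)\big).
\]
Define also
\[
J_k(z)=z^{1-k}\Lambda^{*k}(z),\qquad I_k[P,J](u)=\int_0^1P(1/u,v)\,v^{k-1}J(uv)\,dv .
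\]
When $\eps=a/u$, we have $bu=a_{1/u}$ and $1/(1+\eps)=a_{1/u}/a$. Therefore, for $u\ge1$,
\begin{equation}\label{eq:G}
G[\Lambda](u)=\frac{a_{1/u}}a\,e^{-a_{1/u}}+\sum_{k=1}^\infty w^kI_k[P_k,J_k](u).
\end{equation}
Since $P_1(0,v)=-K(v)$ and $J_1=\Lambda$, the main linear part of $G$ is $-w\cK\Lambda$. We remove it by defining
\begin{equation}\label{eq:N}
\cN[\Lambda]=\frac{G[\Lambda]-e^{-a}}w+\cK(\Lambda-\Lambda_0).
\end{equation}

By \eqref{eq:KT}, inverting $\cK$ costs one derivative. The next proposition shows that $\cN[\Lambda]$ has one more derivative than $\Lambda$ and decays faster. We use the norms
\[
\|g\|_\beta=\max_{0\le j\le3}\ \sup_{z>0}\,z^\beta|D^jg(z)| .
\]

\begin{proposition}\label{prop:N}
Let $\mu=\min(1,2\alpha)$, so that $\mu>\alpha$. If $\Lambda$ and $\widetilde\Lambda$ satisfy \eqref{eq:class}, then $\cN[\Lambda]\in C^4[1,\infty)$, and for $u\ge1$ and $0\le j\le4$,
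\[
\big|D^j\cN[\Lambda](u)\big|\le Cu^{-\mu},\qquad \big|D^j\big(\cN[\Lambda]-\cN[\widetilde\Lambda]\big)(u)\big|\le Cu^{-\mu}\,\|\Lambda-\widetilde\Lambda\|_\alpha .
\]
The constant $C$ depends only on $a$ and $w$.
\end{proposition}

\begin{proof}
By \eqref{eq:G},
\begin{equation}\label{eq:Nsplit}
\cN[\Lambda]=\frac1w\Big(\frac{a_{1/u}}a\,e^{-a_{1/u}}-e^{-a}\Big)-\cK\Lambda_0+I_1[P_1+K,\Lambda]+\sum_{k=2}^\infty w^{k-1}I_k[P_k,J_k].
\end{equation}
The first two terms do not depend on $\Lambda$. The first is a smooth function of $1/u$ that vanishes at $0$, so it and its $D$-derivatives are $\mO(1/u)$. For the second, Lemma \ref{lem:zero} gives $D^j\cK\Lambda_0=\cK D^j(\Lambda_0-z^{-\alpha})$. The function $D^j(\Lambda_0-z^{-\alpha})$ is $\mO(z^{-\alpha})$ at $0$ and $\mO(z^{-1-\alpha})$ at infinity, so it is integrable. Because $|\cK g(u)|\le Cu^{-1}\int_0^\infty|g|$, this term is also $\mO(1/u)$.

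For the other terms, write $I_k[P,J](u)=u^{-k}\int_0^uP(1/u,z/u)z^{k-1}J(z)\,dz$ and differentiate:
\[
DI_k[P,J](u)=P(1/u,1)J(u)-I_k\big[(k+\eta\partial_\eta+v\partial_v)P,\,J\big](u).
\]
Applying this identity four times differentiates $J$ at most three times. Since $\int_0^1v^{k-1-k\alpha}dv\le1/(1-\alpha)$, we obtain
\begin{equation}\label{eq:Ik}
\big|D^jI_k[P,J](u)\big|\le Ck^4\,[P]_u\,\|J\|_{k\alpha}\,u^{-k\alpha}\qquad(0\le j\le4).
\end{equation}
Here $[P]_u$ is the largest value of $|(\eta\partial_\eta)^i(v\partial_v)^{i'}P|$ at $\eta=1/u$, over $0\le v\le1$ and $i+i'\le4$. The bound on $e_k^{(j)}$ gives $[P_k]_u\le C^k$. Moreover, $[P_1+K]_u\le C/u$, because $P_1+K$ is smooth and vanishes at $\eta=0$.

It remains to bound $J_k$. For $k\ge2$,
\[
J_k(z)=\int\prod_{i=1}^k\Lambda(zv_i)\,dv_1\cdots dv_{k-1},
\]
where the integral is over $v_i\ge0$ with $v_1+\dots+v_k=1$. Applying $D^j$ produces $k^j$ integrals of the same form. Dirichlet's integral then gives
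\[
\|J_k\|_{k\alpha}\le k^3\,\|\Lambda\|_\alpha^k\,\frac{\Gamma(1-\alpha)^k}{\Gamma(k(1-\alpha))}\le\frac{C^k}{\Gamma(k(1-\alpha))},
\]
because \eqref{eq:class} bounds $\|\Lambda\|_\alpha$. Replacing one factor at a time gives, in the same way,
\[
\|J_k-\widetilde J_k\|_{k\alpha}\le\frac{C^k}{\Gamma(k(1-\alpha))}\,\|\Lambda-\widetilde\Lambda\|_\alpha .
\]
The series $\sum_kC^k/\Gamma(k(1-\alpha))$ converges for every $C$. By \eqref{eq:Ik}, the sum in \eqref{eq:Nsplit} may be differentiated four times term by term, and it contributes $\mO(u^{-2\alpha})$. The third term of \eqref{eq:Nsplit} contributes $\mO(u^{-1-\alpha})$. The same bounds hold for differences, with the additional factor $\|\Lambda-\widetilde\Lambda\|_\alpha$.
\end{proof}

Our main result now follows from the contraction principle.

\begin{thm}\label{thm:exact}
For every $a>1$, there exist a claim distribution with a continuous density and finite variance, and a number $\theta_0>0$, such that
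\[
\psi_n(a/\gamma)=\psi_D(a/\gamma)=e^{-a}
\]
for all $\theta>0$ and all real $n>0$ with $\theta/\sqrt n\le\theta_0$. In particular, equality holds for all sufficiently large $n$, and it holds for all $n\ge1$ if $\theta\le\theta_0$.
\end{thm}

\begin{proof}
For $U\ge1$ and $\delta>0$, let $\cB_U$ be the set of $\Lambda\in C^3[0,\infty)$ with $\Lambda=\Lambda_0$ on $[0,U]$ and $\|\Lambda-\Lambda_0\|_\alpha\le\delta$. This set is complete in the metric given by $\|\cdot\|_\alpha$. The function $z^jg^{(j)}$ is a linear combination of $g,Dg,\dots,D^jg$, and $|\Lambda_0^{(j)}(z)|\ge cz^{-\alpha-j}$ for $z\ge1$. We can therefore fix $\delta$, independently of $U$, so that every member of $\cB_U$ satisfies \eqref{eq:class}.

Let $\zeta$ be a smooth function that equals $0$ on $(0,1]$ and $1$ on $[2,\infty)$, and let $\zeta_U(u)=\zeta(u/U)$. Each $D^j\zeta_U$ is bounded uniformly in $U$. Define
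\[
\Phi(\Lambda)=\Lambda_0+\cT^{-1}(1+D)\big(\zeta_U\,\cN[\Lambda]\big),
\]
where $\zeta_U\cN[\Lambda]$ is $0$ on $(0,U]$. If $g$ vanishes on $(0,U]$ and $|g(u)|\le u^{-\mu}$, then \eqref{eq:inv} shows that $\cT^{-1}g$ vanishes on $(0,U]$ and that, for $u\ge U$,
\[
|\cT^{-1}g(u)|\le Cu^{-\mu}+Cu^{-\alpha}\int_U^ut^{\alpha-\mu-1}\,dt\le CU^{\alpha-\mu}u^{-\alpha}.
\]
Formula \eqref{eq:inv} also shows that $\cT^{-1}$ commutes with $D$. Hence Proposition \ref{prop:N} gives $\Phi(\Lambda)\in C^3[0,\infty)$ and
\[
\|\Phi(\Lambda)-\Lambda_0\|_\alpha\le CU^{\alpha-\mu},\qquad \|\Phi(\Lambda)-\Phi(\widetilde\Lambda)\|_\alpha\le CU^{\alpha-\mu}\|\Lambda-\widetilde\Lambda\|_\alpha,
\]
with $C$ independent of $U$. For large $U$, the map $\Phi$ is a contraction of $\cB_U$ into itself. Let $\Lambda$ be its fixed point.

By \eqref{eq:KT}, the function $F=\cK(\Lambda-\Lambda_0)-\zeta_U\cN[\Lambda]$ satisfies $(uF)'=(1+D)F=0$. It vanishes on $(0,U]$, so it vanishes identically. Comparing with \eqref{eq:N}, we conclude that $G[\Lambda](u)=e^{-a}$ for all $u\ge2U$.

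Take the claim distribution that Lemma \ref{lem:claims} associates with $\Lambda$. It has $\gamma=\theta$, so $\psi_n(a/\gamma)=G[\Lambda](a\sqrt n/\theta)$. The theorem follows with $\theta_0=a/(2U)$.
\end{proof}

\begin{remark}
None of the restrictions in Theorem \ref{thm:exact} can be removed. Proposition \ref{prop:low} rules out $a\le1$, and Theorem \ref{thm:one} rules out a second exact level. Some bound on $\theta/\sqrt n$ is needed because $\psi_n\le1/(1+\theta/\sqrt n)$. Exactness also has a cost. By Theorem \ref{thm:tail} and Proposition \ref{prop:two}, every such example has an infinite third moment, and its error at every other positive level is of exact order $n^{-\alpha/2}$. \qed
\end{remark}

\begin{remark}
Every polynomial rate faster than $n^{-1/2}$ also occurs at every level $a>1$. Given $r>1/2$, replace $e^{-a}$ in \eqref{eq:N} by $e^{-a}-u^{-2r}$. The proofs are unchanged, and they produce claims with $d_n(x)=x^{-2r}n^{-r}$ at $x=a/\gamma$ for all large $n$. \qed
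\end{remark}

\section{Summary and future research}\label{sec:sum}

For claims with finite variance, the rate $n^{-1/2}$ of Cohen and Young can be improved at no more than one surplus level. No improvement is possible below $1/\gamma$, and the best rate at $1/\gamma$ is $n^{-1}$. Above $1/\gamma$ there is no lower bound valid for all claims, because each such level is eventually exact for some claim distribution. Any improvement there requires an asymptotically Pareto tail of index $2+\alpha(\gamma x)$.

Our construction gives no useful numerical value of $\theta_0$. The elementary bound $\psi_n\le1/(1+\theta_n)$ implies $\theta_0\le e^a-1$, and it would be interesting to find the largest possible value. Another question is whether the three cases persist under renewal arrivals. In that model the ladder-height distribution changes with the premium rate, so \eqref{eq:PK} no longer involves a single function $\phi$.

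\appendix

\section{Proof of Lemma \ref{lem:claims}}

In this appendix, constants depend only on $\alpha$, and $0<w<1$. By \eqref{eq:class}, $p=-\Lambda'$ is a probability density, $s\widehat\Lambda=1-\widehat p$, and $p''(z)\ge c(1+z)^{-3-\alpha}$. Let $E(z)=e^{-(1+w)z}$. The function $\phi$ prescribed by \eqref{eq:param} equals $1/(s+1+w-w\widehat p\,)$, so it is the transform of
\[
h=\sum_{k=0}^\infty w^k\,p^{*k}*E^{*(k+1)} .
\]
Thus $h\ge0$ and $\int_0^\infty h=1$. We show that $h$ is convex when $w$ is small.

For $g\in C^2[0,\infty)$, let
\[
|g|_*=\max_{0\le j\le2}\ \sup_{z\ge0}\,(1+z)^{1+\alpha+j}\big|g^{(j)}(z)\big| .
\]
We claim that $|g_1*g_2|_*\le C|g_1|_*|g_2|_*$. To see this, write
\[
(g_1*g_2)(z)=\int_0^{z/2}g_1(z-t)g_2(t)\,dt+\int_0^{z/2}g_2(z-t)g_1(t)\,dt ,
\]
and differentiate $j\le2$ times. In each resulting integral, the differentiated factor is evaluated at a point at least $z/2$, and the other factor is integrable. The boundary terms are multiples of $g_1^{(i)}(z/2)\,g_2^{(i')}(z/2)$ with $i+i'=j-1$. All these terms are bounded by $C|g_1|_*|g_2|_*(1+z)^{-1-\alpha-j}$, as claimed.

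Since $|p|_*+|E|_*\le C$, the series for $h$ converges in $|\cdot|_*$ for small $w$, and
\[
h=E+w\,p*E_2+h_2,\qquad E_2(z)=ze^{-(1+w)z},\qquad |h_2|_*\le Cw^2 .
\]
Now,
\[
(p*E_2)''=p''*E_2+p'(0)E_2+p(0)E_2' .
\]
For $z\ge1$, the first term is at least $c(1+z)^{-3-\alpha}\int_0^1te^{-2t}\,dt$, while the other two are $\mO\big((1+z)e^{-z}\big)$. Hence there are $z_1,c_1>0$, independent of $w$ and $\Lambda$, such that $(p*E_2)''(z)\ge c_1(1+z)^{-3-\alpha}$ for $z\ge z_1$. Consequently,
\[
h''(z)\ge
\begin{cases}
e^{-2z_1}-Cw, & 0\le z\le z_1,\\
(c_1w-Cw^2)(1+z)^{-3-\alpha}, & z\ge z_1 .
\end{cases}
\]
Both bounds are positive for $w\le w_0$ if $w_0$ is small enough.

The functions $h$ and $h'$ vanish at infinity, and the series gives $h(0)=1$ and $h'(0)=-(1+w)$. Therefore $S_Y=-h'/(1+w)$ is the survival function of a positive random variable with continuous density $h''/(1+w)$. For this variable, $\E(Y-z)_+=h(z)/(1+w)$, so $m_1=1/(1+w)$ and $m_2=2/(1+w)$. It follows that $2\,\E(Y-z)_+/m_2=h(z)$, which is \eqref{eq:param}. \qed

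\end{document}
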